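# Galois Updates from Addition and Minimum

Claude

*Autonomous unpublished manuscript*

### Exactly the Primitive Recursive Trade-Offs over Vectors of Naturals

**Abstract.** Galois energy games admit every monotonic update with a computable undo function, whereas their standard instance over vectors of naturals offers only addition and minimum. We determine what this instance can express. Let one finite game, with auxiliary components that start at zero, deliver a variable demand. The families of Pareto fronts that arise are exactly the monotone primitive recursive ones. In particular, a Galois update on vectors of naturals can be implemented in this way if and only if its *undo function* is primitive recursive, however fast the update itself grows.

The characterization refines to an exact hierarchy. For updates and for single demands, games in which at most $r\ge 3$ components undergo minimum updates express precisely the fronts computable in Grzegorczyk's class $\mathcal E^{r+1}$. For $b$ joint demands we prove this when $r\ge b+2$. One player suffices in all these cases, and for one player the statement fails at $r=2$.

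## 1 Introduction

Solving an energy game tells us the minimal budgets for one goal. Often the goal is an amount, and we would like to know how the budgets depend on it. The running example of Lemke and Bisping [4] asks for the cups and time needed to serve ten shots of espresso. Replacing ten by $t$ turns its Pareto front into a price list, generated by a single game graph. Which price lists can be generated like this?

**Example 1.** Three suppliers exchange coins for espresso. For $e\geq 1$ coins,

- the first delivers as many shots as there are primes up to $e$,
- the second delivers $\mathrm{Ack}(e)$ shots, where $\mathrm{Ack}$ is Ackermann's function, and
- the third delivers the largest number $t$ of shots with $\mathrm{Ack}(t)\le e$.

Each tariff is a Galois update in the sense of [4]. We want to replace it by a finite game that only adds constants and takes minima of components. The second tariff looks hopeless, and the third is very easy to compute. Yet the first two can be built, with just three components ever subject to a minimum, and the third cannot be built at all.

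For vector addition and one player, the functions that can be built are the *weakly computable* functions of Petri net theory. They are monotone and primitive recursive, and none of them is both unbounded and sublinear [5]. This rules out all three suppliers.

Minimum updates can express resets, and resets are known to add power. Schnoebelen [12] uses them to weakly compute inverses of fast-growing functions. Dufourd, Finkel, Jančar and Schnoebelen [1, 2] show that boundedness is undecidable with three resettable places and decidable with two. Schmitz [11] locates reachability for lossy counter machines in the fast-growing hierarchy according to the total number of counters. These results concern particular functions or decision problems. We know of no earlier description of the whole class of expressible functions, either for energy games or for reset nets.

We give such a description. The upper bound combines Rackoff's induction [9] with Schmitz's controlled antichains [11]. The construction borrows the simulation on a budget and the inverse programs from [12], and the restart with one more token from the undecidability proofs in [1, 2, 7]. The additional work is to hit every prescribed front exactly, with the number of resets that the upper bound predicts. For this we separate a repeated check, which needs few resets, from an expensive decoding that happens only once.

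**Contributions**

- Section 2 introduces *gadgets*, that is, games with a variable demand, and the *trade-offs* they realize.
- Section 3 proves that a trade-off is realizable exactly if its fronts are primitive recursive. It gives an *exact hierarchy* for $b$ demands and $r\ge b+2$ capped components.
- Section 4 characterizes the *implementable updates* for every $r\ge3$ and any number of outputs. This includes the functions weakly computable with $r\ge 3$ resettable counters.
- Section 5 shows that *three capped components are necessary* for the single-player characterization, and states what remains open.

## 2 Energy Games as Gadgets

Vectors are ordered component-wise, and $\|e\|$ is the largest entry of $e$. We write $\uparrow X$ for the upward closure of $X$ and $\operatorname{Min}X$ for its set of minimal elements.

### 2.1 Games over Vectors of Naturals

We use the updates of [4, Definition 19].

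**Definition 2 (Update, energy game).** An *update* $u\in\mathcal U_d$ has $d$ entries, each an integer or a nonempty subset of $\{1,\dots,d\}$. It acts on $e\in\mathbb N^d$ by $u(e)_i=e_i+z$ if $u_i=z\in\mathbb Z$, and by $u(e)_i=\min_{j\in u_i}e_j$ otherwise. The result is undefined if an entry would be negative.

An *energy game* is a finite directed graph whose positions $G$ are divided between attacker and defender, and whose edges $g\xrightarrow{u}g'$ carry updates. The owner of the current position picks the next edge. The attacker wins by reaching a defender position without successors while the energy is defined. The set $\mathsf{Win}_a(g)$ contains the energies with which the attacker can force this from $g$. A game is *single-player* if no defender position has a successor.

A component $i$ is *capped* if $u_i$ is a set for some update of the game, and *plain* otherwise. Each update has the undo function

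$$u^{\circlearrowleft}(e')_i=\max\big(\{0\}\cup\{e'_i-z\mid u_i=z\in\mathbb Z\}\cup\{e'_j\mid u_j\text{ is a set containing }i\}\big). \tag{1}$$

It satisfies $u^{\circlearrowleft}(e')\le e$ if and only if $u(e)$ is defined and $e'\le u(e)$ [4, Corollary 20].

### 2.2 Gadgets and Trade-Offs

**Definition 3 (Trade-off).** A *trade-off* with $a$ resources and $b\ge1$ demands assigns to each $t\in\mathbb N^b$ an upward-closed set $W(t)\subseteq\mathbb N^a$, such that $t\le t'$ implies $W(t)\supseteq W(t')$. Its *front map* is $W^{\min}(t)=\operatorname{Min}W(t)$. Each front is finite by Dickson's lemma.

**Definition 4 (Gadget).** A *gadget* $\mathcal G$ is an energy game with a position $\mathsf{entry}$, an attacker position $\mathsf{exit}$ without successors, $a$ input components, and $b$ further components serving as outputs. For $t\in\mathbb N^b$, the game $\mathcal G_t$ has one more edge, which subtracts $t$ from the outputs and leads from $\mathsf{exit}$ to a new defender deadlock. The gadget *realizes* the trade-off

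$$W(t)=\{e\in\mathbb N^a\mid (e,\mathbf 0)\in\mathsf{Win}_a(\mathsf{entry})\text{ in }\mathcal G_t\}.$$

Thus all components other than the inputs start at zero, as shots and energization do in the espresso example. The number of plain components is never restricted.

A *reset program* is a finite nondeterministic program over counters in $\mathbb N$. Each instruction either adds a constant vector, blocking if a counter would become negative, or resets a counter to zero. Counters that are reset somewhere are *resettable*.

We regard a reset program as a single-player gadget. We add a plain component $o$ that stays zero and read `reset c` as $c\leftarrow\min\{c,o\}$. The capped components are then the resettable counters. We have $e\in W(t)$ exactly if some run on input $e$ terminates with outputs at least $t$.

In programs, `loop(P)` executes `P` any number of times, possibly zero. Commas join simultaneous changes, and `move(c,c')` abbreviates `loop(c--, c'++)`.

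### 2.3 Fast-Growing Functions

Write $f^{(c)}$ for the $c$-fold iterate of $f$. Put $A_1(x)=2x$ and $A_{j+1}(x)=A_j^{(x)}(1)$. These functions are strictly increasing, and $A_j\le A_{j+1}$. For $j\ge2$ we have $A_j(x+1)\ge2A_j(x)$ and $A_j(x)\ge 2^x>x$.

**Definition 5.** Let $r\ge2$. A function is *$r$-bounded* if it is at most $A_r^{(c)}$ for some constant $c$. The class $\mathscr F_r$ consists of the functions computable in $r$-bounded time.

The $r$-bounded functions include the exponentials and are closed under sum, product and composition. In particular, it does not matter whether numbers are written in unary or binary. The class $\mathscr F_r$ is Grzegorczyk's $\mathcal E^{r+1}$. The class $\mathscr F_2$ consists of the elementary functions, $\bigcup_r\mathscr F_r$ consists of the primitive recursive functions, and $A_{r+1}\in\mathscr F_{r+1}\setminus\mathscr F_r$. See [10, Sections 2.2 and 4.1].

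## 3 Characterizing the Trade-Offs of Gadgets

**Theorem 6 (Expressiveness).** *Let $W$ be a trade-off with $b$ demands, and let $r\ge b+2$. The following are equivalent.*

1. *A gadget with at most $r$ capped components realizes $W$.*
2. *A reset program with at most $r$ resettable counters realizes $W$.*
3. *$W^{\min}\in\mathscr F_r$.*

*In particular, $W$ is realized by some gadget if and only if $W^{\min}$ is primitive recursive.*

The implication from 2 to 1 is immediate. Section 3.1 proves that 1 implies 3. Sections 3.2 and 3.3 prove that 3 implies 2.

### 3.1 Bounding the Fronts

An *$n$-controlled antichain of dimension $r$* is a sequence $v_1,v_2,\dots$ in $\mathbb N^r$, colored with at most $n$ colors, such that $\|v_j\|\le nj$ and any two members of equal color are incomparable. The next lemma is a variant of the bound in [11]. The appendix contains a proof.

**Lemma 7.** *For every $r\ge2$, the length of $n$-controlled antichains of dimension $r$ is at most $h_r(n)$, for a monotone $r$-bounded function $h_r$.*

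**Proposition 8.** *Let $r\ge2$. If a gadget with at most $r$ capped components realizes $W$, then $W^{\min}\in\mathscr F_r$.*

*Proof.* Let the gadget have dimension $d$, capped components $C$ and plain components $P$. Fix $t$, and let $w\ge1$ be the least bound on the absolute values of the integers in $\mathcal G_t$.

*Restricted iterations.* Let $I\subseteq P$. By (1), the entries of $u^{\circlearrowleft}(e')$ in $I\cup C$ depend only on the entries of $e'$ in $I\cup C$. So $u^{\circlearrowleft}$ acts on $\mathbb N^{I\cup C}$, and we can define $V_0^I(g)=\varnothing$ and

$$V^I_{k+1}(g)=\begin{cases}\bigcup_{g\xrightarrow{u}g'}\uparrow u^{\circlearrowleft}(V^I_k(g'))&\text{at attacker positions,}\\[2pt] \bigcap_{g\xrightarrow{u}g'}\uparrow u^{\circlearrowleft}(V^I_k(g'))&\text{at defender positions.}\end{cases}$$

We view $V_k^I$ as a set of pairs $(g,e)$, comparable only at equal positions. These sets increase with $k$ and are constant from the first repetition on. Let $L(I)$ be the least $k$ with $V^I_k=V^I_{k+1}$, which exists by Dickson's lemma.

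For $I=P$, the minimal elements of these sets are the iterates of [4, Algorithm 1], and the limit is $\mathsf{Win}_a$ [4, Lemma 10]. Deleting components commutes with upward closure and with unions. It also commutes with finite intersections of upward-closed sets, as one sees by taking the supremum of witnesses. Hence $V^J_k$ is the projection of $V^I_k$ whenever $J\subseteq I$.

Let $\|V\|$ be the largest entry of a minimal element of $V$, or $0$ if there is none. A minimal element of $V^I_{k+1}$ is a supremum of vectors $u^{\circlearrowleft}(e')$ with $e'$ minimal in $V^I_k$. Therefore

$$\|V^I_{k+1}\|\le\|V^I_k\|+w,\qquad\text{and so}\qquad\|V^I_k\|\le wk. \tag{2}$$

*Late elements have small plain entries.* Put $L'=\max_{i\in I}L(I\setminus\{i\})$, with $L'=0$ if $I=\varnothing$, and put $X=wL'$. Suppose that $(g,e)\in V^I_k$ for some $k$ and that $e_i\ge X$ for some $i\in I$. Deleting entry $i$ gives an element of $V^{I\setminus\{i\}}_{L'}$. So some minimal element $(g,f)$ of $V^I_{L'}$ satisfies $f\le e$ outside $i$. By (2), also $f_i\le X\le e_i$, and thus $(g,e)\in V^I_{L'}$. Consequently, every element added after round $L'$ has all its plain entries below $X$.

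*Records form an antichain.* Let $\mu_k=\max\{X,\|V^I_0\|,\dots,\|V^I_k\|\}$. Whenever $\mu_k>\mu_{k-1}$, choose a minimal element of $V^I_k$ of norm $\mu_k$ and call it a *record*. This happens only for $k>L'$. The record is not in $V^I_{k-1}$, since it would be minimal there too. Hence it is not above an earlier record. It is not below one either, because its norm is larger.

By (2), the $j$-th record has norm at most $X+jw$. Color each record by its position and its plain entries. The capped parts, padded with zeros, then form an $n$-controlled antichain of dimension $r$ for $n=|G|(X+w+1)^d$. By Lemma 7, all $\mu_k$ are at most $\mu=X+w\,h_r(n)$.

*Counting rounds.* Each round $1\le k\le L(I)$ contributes a minimal element of $V_k^I$ outside $V_{k-1}^I$. These elements are distinct, so $L(I)\le|G|(\mu+1)^d$. For the fixed gadget, this is at most an $r$-bounded function of $L'+w$. Induction on $|I|\le d$ shows that $L(P)$ is at most an $r$-bounded function of $w$, and hence of $\|t\|$.

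By (2), the iteration for $I=P$ can be carried out in time polynomial in $wL(P)$. Finally, $W^{\min}(t)$ consists of those minimal winning budgets of $\mathsf{entry}$ that vanish outside the inputs. ∎

### 3.2 The Construction

Fix $r\ge b+2$ and a trade-off with $W^{\min}\in\mathscr F_r$. Our program represents a demand by a very large pile of tokens. It may add one token after checking that the input budget pays for the resulting demand. The check uses the pile itself as workspace. It can go wrong, but a wrong check destroys at least one token and so gains nothing. At the end, a decoder converts the pile into the demand.

**The decoder.** We adapt the inverse programs of [12] so that the outermost loop needs no resettable counter.

**Lemma 9.** *For every $c\ge1$ there is a reset program with $r$ resettable counters, one of them $x$, with the following property. Started with $x=n$ and all other counters zero, it can terminate with $x=k$ if and only if $A_r^{(c)}(k)\le n$.*

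*Proof.* Define

```
Inv(1):    loop(x--; x--; y_1++);        reset x; move(y_1,x);     reset y_1
Inv(j+1):  loop(Inv(j); y_{j+1}++); x--; reset x; move(y_{j+1},x); reset y_{j+1}
```

We claim that the possible results of `Inv(j)` are the $k$ with $A_j(k)\le n$. This is clear for $j=1$. In `Inv(j+1)`, the induction hypothesis shows that $m$ iterations followed by `x--` are possible exactly if $A_j^{(m)}(1)\le n$, that is, $A_{j+1}(m)\le n$. The result is then any $k\le m$, which proves the claim.

Now chain $c$ copies of `Inv(r)`. Give each copy its own counter $y_r$, whose reset can then be omitted. Only $x,y_1,\dots,y_{r-1}$ are reset. ∎

**Registers.** Fix a deterministic register machine $M$ that decides whether $e\in W(t)$. It takes its input in registers $E_1,\dots,E_a,T_1,\dots,T_b$, computes $W^{\min}(t)$, compares, and halts with all its registers zero.

A Turing machine can be simulated with register values exponential in its running time. So we can choose $M$ and an $r$-bounded function $\tau$ as follows: if $\|t\|\le k$ and $e\in W^{\min}(t)$, then all registers of $M$, including the inputs, stay at most $\tau(k)$.

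We add registers $K,R,S_1,\dots,S_r$. The $S_j$ are scratch registers and are zero after every assignment. To perform $R:=A_{j+1}(R)$, move $R$ into $S_{j+1}$, set $R:=1$, and perform $R:=A_j(R)$ once for each unit of $S_{j+1}$. No value involved exceeds the result. The same holds for copying and for multiplication by a constant, which covers $A_1$.

Give each register its own prime, and let $\pi$ be the product of these primes. Now choose $c\ge3$ so large that $H=A_r^{(c)}$ satisfies, for all $k$,

$$\tau(k+1)\le H(k)\qquad\text{and}\qquad \pi^{\pi H(k)}+1<H(k+1). \tag{3}$$

This is possible because $\pi$ does not depend on $c$. The first condition holds for large $c$ since $\tau$ is $r$-bounded. For the second, $H'=A_r^{(c-1)}$ satisfies $H'(k+1)\ge2H'(k)\ge H'(k)+2$. As $r\ge3$, this gives

$$H(k+1)\ge A_{r-1}(A_{r-1}(H(k)))\ge 2^{2^{H(k)}},$$

and $H(k)\ge k+c$ can be made as large as needed.

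Put $N(k)=\pi^{H(k)}$. The *level* $\ell(n)$ is the least $k$ with $n<H(k+1)$. It is monotone in $n$, and $H(k)\le n$ implies $k\le\ell(n)$.

**Simulating the registers.** The *code* of a register valuation is the product of the primes raised to the register values. Minsky's simulation [8] uses two counters. Between register instructions, $x$ holds the code and $y=0$. To execute an instruction, it moves $x$ into $y$ while counting modulo the relevant prime, and then moves back a multiple, a fraction or the same amount. Decrementing before incrementing, it keeps $x+y$ at most the larger of the old and the new code.

We put this simulation on a budget, using a third counter $s$. Each increment of $x$ or $y$ takes a token from $s$, and each decrement returns one. The zero branch of a test becomes a reset, and the program chooses freely between the two branches. Call $x+y+s$ the *total*. Call a reset of $x$, $y$ or $s$ a *loss* if the counter was positive. Then:

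- The simulation never increases the total, and each loss decreases it.
- A run without losses is a correct computation.
- A correct computation can be followed without losses as long as $x+y$ stays at most the total.

**The program.** Let $p_1,\dots,p_a$ be the input counters, with plain partners $\bar p_1,\dots,\bar p_a$. Further counters $z_1,\dots,z_b$ will store the encoded demands. The program first chooses an ordering of the $b$ demands. We describe the branch for $t_1\le\dots\le t_b$; the others arise by renaming.

- *Start.* Choose $f\in W^{\min}(\mathbf 0)$, subtract it from the inputs, and add it back. Add the constant $N(0)$ to $s$.
- *Phases $j=1,\dots,b$.* Execute $\mathsf{Round}_j$ any number of times. Then execute `loop(s--, y++, z_j++); move(y,s); reset y`.
- *Finish.* Move each $z_i$ to a fresh plain counter. Then, for each $i$, reset all resettable counters, move the $i$-th stored number to $x$, run a fresh copy of the decoder for $H$, and move $x$ to output $i$.

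Each $\mathsf{Round}_j$ begins and ends with $x=y=0$. It has the following steps, in which all register operations are simulated.

1. Execute `s--, x++`. All registers now read zero.
2. For $i=1,\dots,j-1$: increment $K$ any number of times, set $T_i:=K$ and $R:=H(K)$, execute $\mathsf{Cap}_i$, and set $R:=0$.
3. Increment $K$ any number of times, and set $T_j,\dots,T_b:=K$.
4. For $i=1,\dots,a$: any number of times, move one token from $p_i$ to $\bar p_i$ and increment $E_i$. Then execute $\mathtt{move}(\bar p_i,p_i)$.
5. Run $M$, and block if it rejects.
6. Begin to compute $R:=\pi\cdot H(K)$, and abandon this computation after any number of counter steps.
7. Execute `reset s; move(x,s); move(y,s); reset x; reset y; s++`.

Here $\mathsf{Cap}_i$ is

```
reset y; loop(z_i--, x--, y++); reset z_i; loop(y--, x++, z_i++); reset y
```

It never increases the total, and it leaves in $z_i$ at most the minimum of the previous values of $z_i$ and $x$. Without losses it restores $x$ and $y$. If $z_i\le x$ and $y=0$, it can be executed without changing any counter.

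Before the finish, only the $b+2$ counters $x,y,s,z_1,\dots,z_{b-1}$ are reset. The decoders reuse them, so $r$ resettable counters suffice.

### 3.3 Correctness

**Lemma 10 (Soundness).** *If a run on input $e$ terminates with outputs $t$, then $e\in W(t)$.*

*Proof.* We show that between the rounds of phase $j$, the total $n$ satisfies

$$e\in W\big(\ell(z_1),\dots,\ell(z_{j-1}),\ell(n),\dots,\ell(n)\big). \tag{4}$$

The start establishes this, since it checks $e\in W(\mathbf 0)$ and $\ell(N(0))=0$ by (3).

Consider a round that begins with total $n$. Whether or not losses occur, no $z_i$ ends above its initial value, and $p_i+\bar p_i=e_i$ throughout. Only the last instruction increases the total. So if there is a loss, the new total is at most $n$, and (4) persists by the monotonicity of $W$.

Otherwise the simulation is correct. Let $t'$ be the vector written to the $T_i$, and let $k=t'_j=\dots=t'_b$. Step 4 loads some $e'\le e$ and $M$ accepts, so $e\in W(t')$.

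When $\mathsf{Cap}_i$ is executed, every register is at most $H(t'_i)$. Hence the new value of $z_i$ is at most $\pi^{H(t'_i)}$, and its level is at most $t'_i$ by (3).

During step 6, every register is at most $\pi H(k)$. The reset of $s$ in step 7 is not a loss, so at that moment $n=x+y\le\pi^{\pi H(k)}$. By (3), the new total $n+1$ has level at most $k$. Thus the new level vector is at most $t'$, and (4) holds again.

The end of phase $j$ puts at most $n$ tokens into $z_j$ and does not increase the total. This yields (4) for $j+1$. After the last phase, $e\in W(\ell(z_1),\dots,\ell(z_b))$. By Lemma 9, the outputs satisfy $H(t_i)\le z_i$ for these values $z_i$. Hence $t_i\le\ell(z_i)$, and $e\in W(t)$. ∎

**Lemma 11 (Completeness).** *If $e\in W(t)$, then some run on input $e$ terminates with outputs $t$.*

*Proof.* By the choice of branch, assume $t_1\le\dots\le t_b$, and put $t_0=0$. The start succeeds because $e\in W(\mathbf 0)$. We arrange that phase $j$ begins with total $N(t_{j-1})$, with $z_i=H(t_i)$ for $i<j$, and with the inputs intact.

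Suppose the current total $n$ satisfies $N(t_{j-1})\le n<N(t_j)$. Choose $k$ with $N(k-1)\le n<N(k)$, so that $t_{j-1}<k\le t_j$. The vector $t'=(t_1,\dots,t_{j-1},k,\dots,k)$ is at most $t$. Hence there is $e'\le e$ in $W^{\min}(t')$.

Execute steps 1 to 5 correctly with $t'$ and $e'$, restoring the inputs in step 4. By (3), all registers stay at most $H(k-1)$. So all codes are at most $N(k-1)\le n$, and the budget suffices. At $\mathsf{Cap}_i$ we have $x\ge2^{H(t_i)}\ge z_i$, so nothing needs to change. The machine $M$ accepts.

The full computation of step 6 would end with a code of at least $2^{\pi H(k)}>N(k)>n$. Each counter step changes $x+y$ by at most one. Abandon the computation at the first moment with $x+y=n$. Then $s=0$, and step 7 can end with total $n+1$.

Repeating this raises the total to $N(t_j)$. Close the phase with $z_j=H(t_j)$ and the total unchanged. After the last phase, the decoders can output $t$ by Lemma 9. ∎

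*Proof of Theorem 6.* Lemmas 10 and 11 show that 3 implies 2. Reset programs are gadgets, so 2 implies 1. Proposition 8 shows that 1 implies 3. The last sentence follows by taking the union over all $r$. ∎

## 4 Instances of the Characterization

### 4.1 Implementing Updates

Let $u$ be a monotonic partial function from $\mathbb N^a$ to $\mathbb N^b$ with upward-closed domain. A gadget *implements* $u$ if it realizes

$$W_u(t)=\{e\mid u(e)\text{ is defined and }t\le u(e)\}.$$

In other words, the attacker can meet precisely the demands up to $u(e)$. If $u$ is a Galois update, then $W_u^{\min}(t)=\{u^{\circlearrowleft}(t)\}$. The outputs of a function do not compete with each other, and this removes the dependence on $b$.

**Theorem 12 (Implementable updates).** *Let $r\ge3$, and let $a$ and $b$ be arbitrary. A gadget with at most $r$ capped components implements $u$ if and only if $W_u^{\min}\in\mathscr F_r$. For a Galois update, this means $u^{\circlearrowleft}\in\mathscr F_r$. The gadget can be chosen to be a reset program.*

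*Proof.* Necessity is Proposition 8. For sufficiency, let $\mathbf 1_i$ be the $i$-th unit vector and $W_i(k)=W_u(k\mathbf 1_i)$. Then $W_i^{\min}\in\mathscr F_r$ and $W_u(t)=\bigcap_iW_i(t_i)$. Each $W_i$ has one demand, so Theorem 6 gives a reset program for it with $r$ resettable counters.

For each input, use a loop that removes one token and adds one token to each of $b$ copies. Then run the $b$ programs in turn, each on its own copy and with its own plain counters. They share the resettable counters, which are reset in between. The copies are at most $e$ and can equal $e$, so this program realizes $W_u$. ∎

For total $f:\mathbb N^a\to\mathbb N$, a reset program implements $f$ exactly if some run on input $e$ outputs $f(e)$ and no run outputs more. This is the usual notion of weak computation.

**Corollary 13.** *Let $r\ge3$. A function $f:\mathbb N^a\to\mathbb N$ is weakly computable by a vector addition system with states and at most $r$ resettable counters if and only if $f$ is monotone and $k\mapsto\operatorname{Min}\{e\mid f(e)\ge k\}$ belongs to $\mathscr F_r$.*

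### 4.2 Slow and Fast Tariffs

**Example 14.** We return to Example 1, with $\mathrm{Ack}(e)=A_{e+2}(e)$.

The undo function of the first supplier maps $t\ge1$ to the $t$-th prime, and is elementary. That of the second maps $t$ to the least $e$ with $\mathrm{Ack}(e)\ge t$. It is elementary too, since it can be read off a table of the values $\min\{A_j(x),t\}$ for $j,x\le t+2$. So three capped components suffice for both.

The undo function of the third supplier is $\mathrm{Ack}$, which is not primitive recursive. So no gadget implements this tariff.

**Example 15.** The hierarchy is strict. For $r\ge3$, the update $e\mapsto\max\{t\mid A_r(t)\le e\}$ has undo function $A_r$. It can be implemented with $r$ capped components. By Proposition 8, it cannot be implemented with $r-1$, regardless of the number of plain components and the use of a defender.

**Example 16.** Every total computable $f:\mathbb N\to\mathbb N$ lies below a total update that can be implemented with three capped components. Take a Turing machine that writes $f(i)$ in unary, using at least one step. Let $u(e)$ be its total running time on the inputs $0,\dots,e$. Then $u\ge f$, and $u^{\circlearrowleft}(t)$ is found by simulating at most $t$ steps. So $u^{\circlearrowleft}$ is elementary.

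**Remark 17.** For a fixed gadget, the general running-time bound stated in [4, Section 5] is polynomial in $t$ on $\mathcal G_t$. A gadget with undo function $2^t$ needs at least $2^t/t$ iterations for large $t$, by (2). That bound therefore does not hold for all non-declining games. From [4] we use only the undo formula and the correctness of the iteration.

## 5 How Far the Characterization Reaches

### 5.1 Two Capped Components

Proposition 8 still holds for $r=2$, so one might expect two capped components to implement all updates with elementary undo functions. For one player this is false. The reason is the next lemma, which parallels the decidability of boundedness for two resettable places [2]. Its proof is in the appendix.

**Lemma 18.** *Given a single-player gadget with one demand and at most two capped components, and an input $e$, one can compute $\sup\{k\mid e\in W(k)\}\in\mathbb N\cup\{\infty\}$, where $\sup\varnothing=0$.*

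**Proposition 19.** *Some total Galois update $u:\mathbb N\to\mathbb N$ with elementary undo function is implemented by no single-player gadget with at most two capped components.*

*Proof.* Enumerate all such gadgets with one input and one demand. Let $f(e)$ be one more than the supremum of Lemma 18 for the $e$-th gadget on input $e$ if that supremum is finite, and let $f(e)=0$ otherwise. Then $f$ is total and computable. Take $u\ge f$ from Example 16. On input $e$, the supremum for the $e$-th gadget is either infinite or smaller than $u(e)$. So that gadget does not implement $u$. ∎

### 5.2 Open Cases

**The defender with two caps.** Proposition 19 does not cover two-player gadgets. We do not know whether these can implement every update with an elementary undo function.

**Many joint demands.** For $3\le r<b+2$, a general trade-off with front map in $\mathscr F_r$ is realized by our construction with $b+2$ capped components. We do not know whether $r$ always suffice. By Theorem 12, they do if the trade-off comes from an update.

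## 6 Conclusion

Addition and minimum realize exactly the trade-offs over vectors of naturals whose front maps are primitive recursive. For Galois updates, the undo function decides whether an implementation exists, and from three capped components on, its Grzegorczyk level decides how many are needed. In that range, resets and a single player are enough. It remains to describe the trade-offs with at most two capped components, a class that contains the espresso game itself.

## References

1. C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. *ICALP 1998*, LNCS 1443.
2. C. Dufourd, P. Jančar, Ph. Schnoebelen. Boundedness of reset P/T nets. *ICALP 1999*, LNCS 1644, 301–310.
3. R. M. Karp, R. E. Miller. Parallel program schemata. *J. Comput. Syst. Sci.* 3(2), 1969.
4. C. Lemke, B. Bisping. Galois energy games: To solve all kinds of quantitative reachability problems. arXiv:2505.14691, 2025.
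5. J. Leroux, M. Praveen, Ph. Schnoebelen, G. Sutre. On functions weakly computable by pushdown Petri nets and related systems. *Log. Methods Comput. Sci.* 15(4), 2019.
6. J. Leroux, G. Sutre. On flatness for 2-dimensional vector addition systems with states. *CONCUR 2004*.
7. R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297, 2003.
8. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
9. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.
10. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
11. S. Schmitz. The parametric complexity of lossy counter machines. *ICALP 2019*, LIPIcs 132, 129:1–129:15.
12. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS 2010*.

## Appendix

### Controlled Antichains

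*Proof of Lemma 7.* In dimension one, each color occurs at most once, so we put $h_1(n)=n$.

Consider an $n$-controlled antichain of dimension $r+1$, and an index $j$ at which some color first occurs. Take the maximal block $v_{j+1},v_{j+2},\dots$ that uses only colors seen up to index $j$. A member $v$ of this block is not above the first member $f$ of its color. So there is a coordinate $i$ with $v(i)<f(i)\le nj$.

Recolor $v$ by its old color together with $i$ and $v(i)$, and delete coordinate $i$. Members of equal new color remain incomparable. There are at most $(r+1)n^2j$ new colors, and the $m$-th member of the block has norm at most $n(j+m)\le n(j+1)m$. So the block becomes an $(r+1)n^2(j+1)$-controlled antichain of dimension $r$. The first index after the block is therefore at most

$$\varphi_n(j)=j+1+h_r\big((r+1)n^2(j+1)\big).$$

There are at most $n$ colors, so the length is at most $h_{r+1}(n):=\varphi_n^{(n)}(1)$. This function is monotone.

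For $r=1$ we have $\varphi_n(j)\le6n^2j$, so $h_2(n)\le(6n^2)^n$ is $2$-bounded. For $r\ge2$, the induction hypothesis gives a constant $c$ with $\varphi_n(j)\le A_r^{(c)}(\max\{n,j\})$. Hence

$$h_{r+1}(n)\le A_r^{(cn)}(n)\le A_r^{(cn+n)}(1)=A_{r+1}((c+1)n),$$

which is $(r+1)$-bounded. ∎

### Two Capped Components

We use one external result: the binary reachability relation of a two-dimensional vector addition system with states is effectively definable in Presburger arithmetic [6].

*Proof of Lemma 18.* Call the capped components $x$ and $y$, adding dummies if necessary. Let $w$ bound the absolute values of the integers in the gadget. A *configuration* is a position with a vector over $\mathbb N\cup\{\infty\}$.

Let $\mathrm{Cov}(v)$ consist of all $v'$ such that every finite configuration below $v'$ is below some configuration reachable from $v$. This set is closed downwards and under suprema of increasing sequences. So it is the downward closure of its finitely many maximal elements. Moves are monotonic and commute with such suprema. Hence $v'\in\mathrm{Cov}(v)$ implies $\mathrm{Cov}(v')\subseteq\mathrm{Cov}(v)$.

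The required supremum can be read off the maximal elements of $\mathrm{Cov}(\mathsf{entry},(e,\mathbf 0))$. It is $\infty$ if a defender deadlock occurs, and otherwise the largest output value at $\mathsf{exit}$. We compute these elements in two steps.

*Step 1: Bounded plain components.* For $B\in\mathbb N$, consider the system that stores the plain entries, each in $\{0,\dots,B,\infty\}$, in its control state and omits moves that leave this range. Its only counters are $x$ and $y$. Define $\mathrm{Cov}_B(v)$ as above within this system, comparing configurations only at equal control states. It has the same transitivity property, and $\mathrm{Cov}_B(v)\subseteq\mathrm{Cov}(v)$. We show that its maximal elements are computable.

Call a configuration *thick* if $x$ and $y$ are finite, $\min\{x,y\}>B$ and $|x-y|>2w$. Call it *thin* otherwise.

At a thick configuration, the control state and the order of $x$ and $y$ determine whether a given minimum evaluates to $x$, to $y$, or to a particular constant in $\{0,\dots,B,\infty\}$. If a new counter value is such a constant, or if both new values stem from the same old counter, then the result is thin. So a move between thick configurations either swaps the counters or adds a constant vector and preserves their order. In the coordinates

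$$(\min\{x,y\}-B-1,\ |x-y|-2w-1),$$

with the order stored in the control state, these moves form a two-dimensional vector addition system with states.

Write $v'\leadsto v''$ if there is a run from $v'$ to $v''$, possibly empty, whose inner configurations are all thick. By [6], this relation is effectively Presburger-definable, with $\infty$ coded by flags.

For each control state, the thin configurations are covered by finitely many chains, indexed by $k\in\mathbb N$:

- $(i,k)$ and $(k,i)$, for each $i\in\{0,\dots,B,\infty\}$,
- $(k,k+i)$ and $(k+i,k)$, for each $0\le i\le2w$, and
- the single point $(\infty,\infty)$.

Call a set $Y$ of thin configurations *closed* if it meets each chain in an initial segment and contains all thin $\leadsto$-successors of $Y\cup\{v\}$. Such a set is described by finitely many thresholds, and closedness is a Presburger condition on them. Intersections of closed sets are closed. So there is a least closed set $Y$, and it is computable.

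The thin configurations below reachable ones form a closed set, by monotonicity, so they include $Y$. Conversely, $Y$ contains all reachable thin configurations. Hence the set of $\leadsto$-successors of $Y\cup\{v\}$ has the same downward closure as the reachability set. This makes $\mathrm{Cov}_B(v)$ effectively Presburger-definable, and its maximal elements can be computed.

*Step 2: Unbounded plain components.* We compute $\mathrm{Cov}(v_0)$ by induction on the number of finite plain entries of $v_0$. We use a tree in the style of Karp and Miller [3], with root $v_0$.

A node $v$ has one child for each move $v\to v'$. Let $B$ be the largest finite plain entry on the branch, including $v'$, or $0$ if there is none. The child is a maximal element of $\mathrm{Cov}_B(v')$ above $v'$. Thus every node lies in $\mathrm{Cov}$ of each of its ancestors. A node $v$ is not expanded if

- (a) it equals an ancestor, or
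- (b) it is above an ancestor $\hat v$ and strictly larger in some plain component $i$.

In case (b), we have $\hat v+\mathbf 1_i\in\mathrm{Cov}(\hat v)$. A surplus in a plain component is preserved along every run. So $\hat v+k\mathbf 1_i$ and $v+k\mathbf 1_i$ belong to $\mathrm{Cov}(v_0)$ for all $k$. Hence $\mathrm{Cov}(v_0)$ contains the configuration $v^\infty$ obtained from $v$ by setting entry $i$ to $\infty$. We compute $\mathrm{Cov}(v^\infty)$ by the induction hypothesis.

The tree is finite. Otherwise it has an infinite branch, by Kőnig's lemma. If the finite plain entries are unbounded on this branch, then Dickson's lemma, applied to a subsequence on which their sum strictly increases, gives case (b). If they are bounded, then $B$ is eventually constant. Beyond that point, Dickson's lemma gives a node $\hat v$ and a descendant $v\ge\hat v$ with the same plain entries. The node $\hat v$ was chosen maximal in a set $\mathrm{Cov}_B(v')$, which also contains $v$ by transitivity. So $v=\hat v$, which is case (a). Both cases contradict the infinity of the branch.

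Let $Z$ be the union of the downward closures of all nodes and of the sets $\mathrm{Cov}(v^\infty)$ from case (b). We have shown $Z\subseteq\mathrm{Cov}(v_0)$. The set $Z$ contains $v_0$ and is closed under moves. As the downward closure of finitely many configurations, it is also closed under suprema of increasing sequences. Therefore $Z=\mathrm{Cov}(v_0)$. ∎
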